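# Dimension-Free Representative Rashomon Sets for Ridge-Regularized Sparse Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rashomon set should let a domain expert ask for changes to a model without retraining. We determine how much must be stored for this to work for sparse generalized additive models (GAMs) with ridge penalty $\lambda>0$. The expert constrains any $q$ shape functions, choosing for each among $r$ scale-invariant constraints such as "drop this feature" or "make it nondecreasing." For logistic or normalized squared loss, and for every dataset, $O(q^2b^q\log b)$ support sets with $b=16r/(\varepsilon\lambda)$ answer every request to within an additive $\varepsilon$ of the best sparse GAM satisfying it. This number does not depend on the numbers of samples, features, thresholds or steps. For logistic loss and requests that drop features, the exponent is asymptotically optimal in the worst case, even if the expert may refit on the union of all stored supports. For squared loss and the same requests, such refitting helps greatly. With $\varepsilon$ and $\lambda$ fixed and small, one support of size $k\exp(q^{1/2+o(1)})$ matches all $k$-step models. The size falls to $k\exp(q^{1/3+o(1)})$ when features take boundedly many values. Both exponents are sharp.

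## 1 Introduction

An expert who inspects a fitted model may find that one feature is too costly to collect, or that the effect of another has the wrong direction. The Rashomon set, the set of near-optimal models [4], promises to meet such requests from models computed in advance [16]. It can be enumerated for sparse decision trees [20] and, by branch and bound, for sparse generalized linear models [13]. In general it is too large to store.

For sparse GAMs, Zhong et al. [21] approximate the part of the set lying on one support by an ellipsoid. Fox et al. [11] compute the cost of a constraint inside such an ellipsoid. Babbar, Li, Zhong and Rudin [1] observe that one support misses many good models. Their sampler, GRAM, collects diverse supports, and their experiments suggest that a small collection represents the whole set. These works do not say how many supports are enough, or guarantee that the collection contains a model the expert will accept.

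We call a collection *representative* if every request of a given size can be answered from it almost as well as by retraining. Our first result is that, with a ridge penalty, every dataset has a representative collection whose size is independent of its dimensions and of the sparsity level. The collection is obtained by imposing a few random constraints and refitting.

We then ask whether one large support, or *pool*, can do better when the expert may refit inside it. The answer depends on the loss, as Table 1 shows.

**Table 1.** Worst-case sizes for $q$ dropped features, with $\varepsilon,\lambda$ fixed and small. A pool must match every model with $k$ steps.

| Setting | log(number of supports) | log(pool size / $k$) |
|---|---|---|
| Logistic loss | $\Theta(q)$ | $\Theta(q)$ |
| Squared loss | $\Theta(q)$ | $q^{1/2+o(1)}$ |
| Squared loss, at most $s$ values per feature ($s\ge3$ fixed) | $\Theta(q)$ | $q^{1/3+o(1)}$ |

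The closest earlier guarantee we know comes from representative families in combinatorics [3, 10]. For $k$-step models and $q$ dropped features, these give $\binom{k+q}{q}$ supports with no error. Our bounds use convexity to remove the dependence on $k$. Deletion-robust summaries [14] give constant-factor guarantees for submodular objectives, and ours is not submodular.

Our sampler combines random separation [5, 9] with the variance calculation behind dropout [19]. The rounding steps use Maurey's sampling argument, as in [15, 17]. The pool bounds rest on a new low-dimensionality lemma for ridge residuals. Its proof borrows the IMS localization formula [6] and the idea that inverses of banded matrices decay [8]. One lower-bound construction was suggested by van Dam's oracle interrogation [7].

## 2 Background: Sparse GAMs and Requests

Let $\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $p$ features. On $\mathbb R^n$ we use the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$.

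A GAM $f$ has an intercept $\omega_0$ and piecewise constant shape functions $f_1,\dots,f_p$, which we identify with their vectors of values on the data. A *step* is a threshold between consecutive observed values of a feature at which its shape function jumps. The support $\operatorname{supp}f$ is the set of all steps. As in [1, 21], the objective is

$$\mathcal L(f)=\mathcal J(f)+\lambda_0|\operatorname{supp}f|,\qquad \mathcal J(f)=\frac1n\sum_i\ell\Big(\omega_0+\sum_jf_j(x_{ij}),\,y_i\Big)+\lambda\sum_j\|f_j\|^2 .$$

The ridge term thus weights each bin by its share of the data. A Rashomon set is a sublevel set $\{f:\mathcal L(f)\le B\}$.

The loss is either logistic, $\ell(t,y)=\log(1+e^{-yt})$ with both labels $\pm1$ present, or squared, $\ell(t,y)=(t-y)^2$ with $\|y\|\le1$. In both cases $0\le\ell''\le2$, and the zero model has $\mathcal L\le1$. Throughout, $0<\lambda,\varepsilon\le1$ and $q\ge1$, and $C$ denotes absolute constants.

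**Definition 2.1 (Request).** Each feature has a *menu* of $r$ constraints. A constraint is a nonempty closed set of shape functions that is closed under multiplication by nonnegative numbers. A *request* $Q$ of size $q$ picks one menu item for each of at most $q$ features. We write $\mathrm{OPT}(Q)$ for the minimum of $\mathcal L$ over GAMs satisfying $Q$.

Examples are the *veto* $f_j=0$, monotonicity, unimodality, flatness on a specified interval, and a limit on the number of steps of $f_j$. A request made only of vetoes is identified with a set of features.

**Definition 2.2 (Representative collection).** A collection of supports is *$(q,\varepsilon)$-representative* if, for every request $Q$ of size $q$, some member $S$ contains the support of a GAM $f$ that satisfies $Q$ and has

$$\mathcal J(f)+\lambda_0|S|\le \mathrm{OPT}(Q)+\varepsilon .$$

So if any model in the Rashomon set at level $B$ satisfies $Q$, the collection supplies one at level $B+\varepsilon$.

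**Definition 2.3 (Pool).** A set $U$ of thresholds is a *$(q,k,\varepsilon)$-pool* if the following holds for every set $Q$ of at most $q$ vetoes. For each GAM $g$ that satisfies $Q$ and has at most $k$ steps, some GAM $f$ satisfies $Q$, has $\operatorname{supp}f\subseteq U$, and has $\mathcal J(f)\le\mathcal J(g)+\varepsilon$.

Collections correspond to the approach of [1], and pools to the single support of [21]. Our question is: *how small can these objects be, with no assumption on the features?*

## 3 Methodology

### 3.1 Sampling Supports with Random Requests

> **Algorithm 1: Refitting under random requests**
>
> Set $\rho=\varepsilon\lambda/16$. Repeat the following $N$ times independently.
> 1. For each feature independently, with probability $\rho$, impose a uniformly random item of its menu. Call the resulting request $R$.
> 2. Store a minimizer $f^R$ of $\mathcal L$ subject to $R$.

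**Theorem 3.1 (Dimension-free representation).** *Consider any dataset and either loss, and let $b=16r/(\varepsilon\lambda)$.*

*(a) For each request $Q$ of size $q$, with probability at least $b^{-q}/2$, a single draw $f^R$ satisfies $Q$ and has $\mathcal L(f^R)\le\mathrm{OPT}(Q)+\varepsilon/2$.*

*(b) For $N=\lceil Cq^2b^q\log b\rceil$, the stored supports are $(q,\varepsilon)$-representative with probability at least $0.99$. Each request is answered by taking a stored model and setting its violating shape functions to zero.*

*The same holds if the step penalty is replaced by a cap of $k$ steps. In particular, a $(q,k,\varepsilon)$-pool of size at most $Nk$ exists.*

Part (a) is a joint form of the diversity that monotonicity entropy measures in [1]. Every pattern of $q$ monotonicity directions that occurs anywhere in the Rashomon set is drawn, at nearly its best objective value, with a probability bounded below independently of the data.

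### 3.2 A Polynomial-Time Version

Algorithm 1 calls an exact sparse solver. Allowing larger supports removes that need.

**Theorem 3.2.** *Let the menus consist of the veto and the two monotonicity constraints, and let $N$ be as above. Given $k$, a randomized algorithm outputs $N$ supports of size $O(k/(\varepsilon\lambda))$, using an expected $N\cdot\mathrm{poly}(n,p,1/\varepsilon,1/\lambda)$ operations on real numbers. With probability at least $0.99$, the following holds for all requests $Q$ of size $q$ and all $g$ with at most $k$ steps that satisfy $Q$: one of the supports carries a GAM $f$ that satisfies $Q$ and has $\mathcal J(f)\le\mathcal J(g)+2\varepsilon$.*

### 3.3 A Subexponential Pool for Regression

For squared loss, the good models on a fixed support form an exact ellipsoid. A single ellipsoid of subexponential dimension handles all vetoes.

**Theorem 3.3.** *Consider any dataset with squared loss in which each feature takes at most $s$ values. Put*

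$$D=\min\{(q/\lambda)^{1/2},\ (sq/\lambda)^{1/3}\}.$$

*For every $k$ there is a $(q,k,\varepsilon)$-pool of size at most*

$$k\exp\Big(C\,D\log^2\frac{2q}{\varepsilon\lambda}\Big).$$

The main step, Lemma A.1, shows that the residuals of a ridge regression under all sets of $q$ vetoes lie close to one subspace of subexponential dimension. A minimax argument turns that subspace into a pool.

## 4 Lower Bounds

In this section all requests consist of vetoes.

### 4.1 For classification, pooling does not improve the exponent

**Theorem 4.1.** *For each $\theta\in(0,1/2)$ there is $c>0$ such that the following holds for logistic loss, all $\varepsilon,\lambda\le c$ and all $q$. Put $Z=(c/(\varepsilon\lambda))^{(1-\theta)q}$.*

*(a) For some dataset with binary features and some $k$, every $(q,k,\varepsilon)$-pool has size at least $k\,\varepsilon\lambda Z$.*

*(b) For some such dataset and some $\lambda_0$, every $(q,\varepsilon)$-representative collection has at least $\varepsilon^2\lambda Z$ members.*

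Together with Theorem 3.1, this shows that the worst-case number of supports has logarithm $(1+o(1))\,q\log(1/(\varepsilon\lambda))$ as $q\to\infty$ and $\varepsilon,\lambda\to0$.

### 4.2 For regression, both exponents are sharp

**Theorem 4.2.** *There is an absolute $c>0$ such that the following holds for squared loss, $\varepsilon\le1/4$, every $\lambda$, and all $q\ge q_0(\lambda)$.*

*(a) For some dataset with three-valued features and some $k$, every $(q,k,\varepsilon)$-pool has size at least $k\exp(c(q/\lambda)^{1/3})$.*

*(b) For some dataset and some $k$, every such pool has size at least $k\exp(c(q/\lambda)^{1/2})$.*

### 4.3 Pairwise diversity does not certify representation

**Proposition 4.3.** *For squared loss and $\varepsilon,\lambda\le1/10$, there is a dataset with $2q$ binary features and at most $2q$ samples on which, for $\lambda_0=1/(2q)$, every $(q,\varepsilon)$-representative collection has at least $e^{q/8}$ members.*

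By averaging, a collection has subcollections of every size from two upward whose mean pairwise distance is at least its own. A high mean Jaccard, Hamming or $L_1$ distance therefore cannot certify that a collection is representative.

## 5 Conclusion

The size of a representative Rashomon set of ridge-regularized sparse GAMs is controlled by how much the expert may ask, and not by the size of the data or the model. Refitting under random requests attains the optimal exponent for vetoes in classification. In regression, refitting inside one pool lowers the exponent from $q$ to $q^{1/2}$ or $q^{1/3}$.

The results have limits. The bounds deteriorate as $\lambda\to0$. Theorem 3.3 covers only vetoes, gives no efficient construction, and lets the answering model use the whole pool. The pool lower bounds use very large synthetic datasets, and real data may need far less. We do not know whether Theorem 3.3 extends to monotonicity requests.

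## A Proofs

### A.1 Proof of Theorem 3.1

Suppose a random GAM $f$ has a fixed intercept, independent shape functions, and mean $\bar f$. Since $\ell''\le2$ and $\lambda\le1$,

$$\mathbb E\,\mathcal J(f)\le\mathcal J(\bar f)+2\sum_j\mathbb E\|f_j-\bar f_j\|^2. \tag{1}$$

**Step 1: One draw.** Let $g$ attain $\mathrm{OPT}(Q)$. As $\mathrm{OPT}(Q)\le1$, we have $\sum_j\|g_j\|^2\le1/\lambda$. With probability at least $(\rho/r)^q=b^{-q}$, the request $R$ contains $Q$. Condition on this event.

Define $g'_j=g_j$ on the features of $Q$. Put $g'_j=0$ on the other features constrained by $R$, and $g'_j=g_j/(1-\rho)$ elsewhere. Then $g'$ satisfies $R$, has no new steps, and has mean $g$. By (1),

$$\mathbb E\,\mathrm{OPT}(R)\le\mathrm{OPT}(Q)+\frac{2\rho}{(1-\rho)\lambda}\le \mathrm{OPT}(Q)+\frac\varepsilon4 .$$

On the conditioning event $\mathrm{OPT}(R)\ge\mathrm{OPT}(Q)$, so Markov's inequality gives (a).

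**Step 2: Small violations can be erased.** Call feature $j$ *heavy* in a draw $f$ if $\|f_j\|>\varepsilon/(6q)$. Since $\mathcal L(f)\le1$, at most $h=36q^2/(\varepsilon^2\lambda)$ features are heavy.

Let $\mathcal E_Q$ be the event that $f$ obeys $Q$ on its heavy features and $\mathcal L(f)\le\mathrm{OPT}(Q)+\varepsilon/2$. By (a), its probability is at least $\tau=b^{-q}/2$.

On $\mathcal E_Q$, zeroing the violating shapes changes the predictor by a vector $v$ with $\|v\|\le\varepsilon/6$. From $\ell\ge0$ and $\ell''\le2$ we get $|\ell'|\le2\sqrt\ell$. The average loss therefore rises by at most $2\|v\|+\|v\|^2\le\varepsilon/2$, and the ridge term does not rise. So it suffices that each $\mathcal E_Q$ contains a draw.

**Step 3: All requests at once.** We use the net theorem of [2]. Suppose events of probability at least $\tau$ induce at most $\Gamma$ subsets on any $2N$ points, and $N\ge8/\tau$. Then $N$ independent draws hit all of the events, except with probability $2\Gamma\,2^{-\tau N/2}$.

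On $2N$ draws, the subset induced by $\mathcal E_Q$ depends on only two things. One is the items that $Q$ places on the at most $2Nh$ heavy features. The other is the position of $\mathrm{OPT}(Q)+\varepsilon/2$ among $2N$ numbers. Thus $\Gamma\le(2Nhr+1)^q(2N+1)$.

For the stated $N$, we have $\log\Gamma=O(q^2\log b+q\log C)$, while $\tau N\ge\frac C2q^2\log b$. A large $C$ gives (b). No modification above adds steps, so the proof also applies under a cap. ∎

### A.2 Proof of Theorem 3.2

Let $\mathrm{OPT}_k(R)$ be the minimum of $\mathcal J$ subject to $R$ and a cap of $k$ steps. It suffices to find $f^R$ satisfying $R$, with $O(k/(\varepsilon\lambda))$ steps and $\mathcal J(f^R)\le\mathrm{OPT}_k(R)+\varepsilon$. We replace it by zero if $\mathcal J(f^R)>1$. The previous proof then applies with the threshold in $\mathcal E_Q$ raised by $\varepsilon$.

**Step 1: Relaxation.** Let $\mathcal K$ consist of the GAMs that satisfy $R$ and have at most $k$ steps, $\sum_j\|f_j\|^2\le1/\lambda$, and $|\omega_0|\le\sqrt{np/\lambda}+\log n+1$. It contains an optimizer.

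To maximize $\sum_j\langle u_j,f_j\rangle$ over $\mathcal K$, minimize $\sum_j\|u_j-f_j\|^2$ subject only to $R$ and the cap, and rescale. In such a minimizer, each maximal constant piece equals the mean of $u_j$ on that piece. Dynamic programming over the last piece and the number of steps, followed by allocating steps among features, solves this in polynomial time. The intercept is optimized separately.

Frank–Wolfe reaches error $\varepsilon/3$ on a $\beta$-smooth convex function in $O(\beta\,\mathrm{diam}^2/\varepsilon)$ such linear steps [12]. Here $\beta$ and the diameter are polynomially bounded. We obtain a distribution on $\mathcal K$ whose mean $\bar f$ has $\mathcal J(\bar f)\le\mathrm{OPT}_k(R)+\varepsilon/3$.

**Step 2: Rounding.** Independently for each feature, average $t=\lceil C/(\varepsilon\lambda)\rceil$ independent draws of its shape function. Keep the mean intercept. The result $f$ satisfies $R$, because the three constraints are convex.

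By (1), $\mathbb E\mathcal J(f)\le\mathcal J(\bar f)+\varepsilon/3$. By Markov's inequality, $\mathcal J(f)\le\mathcal J(\bar f)+2\varepsilon/3$ with probability at least $\varepsilon/6$.

The number of steps is at most a sum of independent $[0,k]$-valued variables with total mean at most $tk$. By Chernoff's bound it exceeds $2tk$ with probability at most $e^{-t/3}\le\varepsilon/12$. Repeat the rounding until both conditions hold. ∎

### A.3 Residuals Lie Near a Small Subspace

**Lemma A.1.** *Let $0\preceq A_j\preceq I/\lambda$ be operators of rank at most $s$, and let $\|y\|\le1$ and $0<\delta\le1$. Put*

$$M=I+\sum_jA_j,\qquad M_Q=I+\sum_{j\notin Q}A_j,\qquad\alpha_Q=M_Q^{-1}y,\qquad\Lambda=1+q/\lambda .$$

*With $D$ as in Theorem 3.3, there is a subspace $W$ of dimension at most $\exp(CD\log^2(\Lambda/\delta))$ such that, whenever $|Q|\le q$, some $\alpha\in W$ has $\|M(\alpha-\alpha_Q)\|\le\delta$.*

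*Proof.* **Step 1: Multipliers.** Let $V_j$ be the range of $A_j$, and let $V$ be the external direct sum of the $V_j$. Let $\Pi_j$ and $\Pi_Q$ project onto $V_j$ and $V_Q=\bigoplus_{j\in Q}V_j$. Define

$$X\omega=\sum_jA_j^{1/2}\omega_j,\qquad G=(I+X^*X)^{-1},\qquad \omega^*=X^*M^{-1}y .$$

Then $M=I+XX^*$, $X^*M^{-1}X=I-G$ and $\|\omega^*\|\le1$. Write $\|e\|_G^2=\langle e,Ge\rangle$.

Put $\nu=\Pi_QX^*\alpha_Q$, so that $M\alpha_Q=y+X\nu$. Applying $\Pi_QX^*M^{-1}$ to this identity gives the first relation below, and the other two follow directly:

$$\Pi_QG\nu=\Pi_Q\omega^*,\qquad \|\nu\|_G^2=\langle\alpha_Q-M^{-1}y,\,y\rangle\le1,\qquad\|\nu\|^2\le\Lambda. \tag{2}$$

If $e\in V$ involves at most $q'$ features, then

$$\langle e,G^{-1}e\rangle=\|e\|^2+\|Xe\|^2\le(1+q'/\lambda)\|e\|^2. \tag{3}$$

By Cauchy–Schwarz, it follows that

$$\|e\|^2\le\Lambda\|e\|_G^2\qquad\text{for } e\in V_Q. \tag{4}$$

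**Step 2: Layers.** Set

$$d_0=\lceil12D\rceil,\quad L=\lceil\log_2(2\Lambda^2/\delta^2)\rceil,\quad m=Ld_0,\quad\eta=\frac{\delta^2}{4(m+2)\Lambda^3},$$

and let $G'=(I+\Lambda G)^{-1}$. Call a subspace of $V$ *split* if it is a direct sum of subspaces of the $V_j$.

For a linear map $T$ into $V$, let $\mathrm{head}(T)$ be the split subspace spanned by the left singular vectors of the maps $\Pi_jT$ whose singular values are at least $\eta/\sqrt q$. Its dimension is at most $q\|T\|_F^2/\eta^2$. If $P$ projects onto a split subspace containing it, then $\|\Pi_Q(I-P)T\|\le\eta$ for all $|Q|\le q$.

Let $E_0=\mathrm{head}(\omega^*)$, viewing $\omega^*$ as a map from $\mathbb R$. With $P_a$ the projection onto $E_a$, let

$$E_{a+1}=E_a+\mathrm{head}(GP_a)+\mathrm{head}(G'P_a).$$

These spaces do not depend on $Q$. As $G$ and $G'$ are contractions, $\dim E_m\le(3q/\eta^2)^{m+1}$.

Now fix $Q$. Decompose $V_Q$ into orthogonal layers $0,\dots,m+1$, namely its intersections with $E_0$, with each $E_a\ominus E_{a-1}$, and with $E_m^\perp$. The blocks of $G$ and $G'$ between layers at distance at least two have norm at most $\eta$. The part of $\Pi_Q\omega^*$ outside layer $0$ also has norm at most $\eta$.

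**Step 3: The cost of a cutoff.** Let $\nu_a$ be the part of $\nu$ in layer $a$. For numbers $\psi_a\in[0,1]$ with $\psi_0=0$, write $\psi\nu=\sum_a\psi_a\nu_a$. Expanding gives

$$\|\psi\nu\|_G^2=\langle\psi^2\nu,G\nu\rangle-\frac12\sum_{a,a'}(\psi_a-\psi_{a'})^2\langle\nu_a,G\nu_{a'}\rangle .$$

By (2), the first term equals $\langle\psi^2\nu,\omega^*\rangle\le\eta\sqrt\Lambda$. Pairs with $|a-a'|\ge2$ contribute at most $\eta(m+2)\Lambda/2$. Hence

$$\|\psi\nu\|_G^2\le\sum_a(\psi_{a+1}-\psi_a)^2\|\nu_a\|\|\nu_{a+1}\|+\eta(m+2)\Lambda. \tag{5}$$

**Step 4: Light layers.** Put $q'=\min\{q,4sq/d_0\}$ and $\Lambda'=1+q'/\lambda$. For either value of $D$, we have $64\Lambda'\le d_0^2$.

Call a layer *light* if it involves at most $q'$ features. Each feature is involved in at most $s$ layers, and each layer involves at most $q$ features. So at most $d_0/4$ layers are not light.

Let $H=(G+I/\Lambda)^{-1}=\Lambda G'$, so that $H\preceq G^{-1}$. By (3), the diagonal blocks of $H$ on light layers have norm at most $\Lambda'$. By positivity, so do its blocks between adjacent light layers. The more distant blocks have norm at most $\Lambda\eta$. So any $\xi$ in the sum of the light layers satisfies

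$$\langle\xi,H\xi\rangle\le\big(3\Lambda'+\Lambda\eta(m+2)\big)\|\xi\|^2\le4\Lambda'\|\xi\|^2 .$$

If $\xi$ is the light part of some $e\in V_Q$, then Cauchy–Schwarz and (4) give

$$\|\xi\|^4=\langle\xi,e\rangle^2\le\langle\xi,H\xi\rangle\langle e,H^{-1}e\rangle\le8\Lambda'\|\xi\|^2\|e\|_G^2. \tag{6}$$

**Step 5: Iteration.** For $i=1,\dots,L$, consider the pairs $(a,a+1)$ with $(i-1)d_0\le a<id_0$. At least $d_0/2$ of them consist of two light layers. Let $\psi^{(i)}$ rise from $0$ to $1$ in equal increments across those pairs, and be constant across all others.

Put $e_0=\nu$ and $e_i=\psi^{(i)}\nu$. The vector $e_{i-1}$ agrees with $\nu$ on layers $a\ge(i-1)d_0$. Therefore (5), together with (6) applied to $e_{i-1}$, yields

$$\|e_i\|_G^2\le\frac{32\Lambda'}{d_0^2}\|e_{i-1}\|_G^2+\eta(m+2)\Lambda\le\frac12\|e_{i-1}\|_G^2+\frac{\delta^2}{4\Lambda^2}.$$

Thus $\|e_L\|_G^2\le\delta^2/\Lambda^2$. By (3) and (4), $\|Xe_L\|\le\delta$. Also $\nu-e_L\in E_m$.

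Take $W=M^{-1}(\mathbb Ry+XE_m)$ and $\alpha=M^{-1}(y+X(\nu-e_L))$. The dimension bound follows from Step 2. ∎

### A.4 Proof of Theorem 3.3

For each $Q$, let $g^Q$ minimize $\mathcal J$ among GAMs that satisfy $Q$ and have at most $k$ steps. Centering $y$ and the shape functions lets us omit the intercept. We have $\sum_j\|g_j^Q\|^2\le1/\lambda$. Let $u_j^Q=g_j^Q/\|g_j^Q\|$, or $0$ if $g_j^Q=0$.

Put $\delta=\varepsilon/(36\Lambda)$, and let $d$ be the dimension bound of Lemma A.1. Crucially, $d$ does not depend on the operators $A_j$. Put $t=256\Lambda d/(\lambda\varepsilon^2)$. For a distribution $\mu$ on the sets $Q$, define

$$\Sigma_j=\mathbb E_\mu[u_j^Q\otimes u_j^Q],\qquad B_j=(I+\lambda t\Sigma_j)^{-1},\qquad A_j=t\Sigma_jB_j=(I-B_j)/\lambda .$$

These $A_j$ meet the hypotheses of the lemma. They also satisfy

$$\lambda A_j^2\preceq A_j,\qquad B_j\Sigma_jB_j\preceq A_j/t. \tag{7}$$

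Let $W$ be the resulting subspace, and let $\alpha'_Q\in W$ be the approximation of $\alpha_Q$. Let $\mathcal B$ be a basis of $W$ that is orthonormal for $\|\alpha\|_M^2=\langle\alpha,M\alpha\rangle$. Since $\|\alpha_Q\|_M^2\le\Lambda$, we have $\|\alpha_Q'\|_M\le2\sqrt\Lambda$. Finally, put

$$v_\mu(Q)=\langle y,\alpha_Q\rangle=\max_\alpha\{2\langle\alpha,y\rangle-\langle\alpha,M_Q\alpha\rangle\}\le1 .$$

**Step 1: A bound on average.** Write $g=g^Q$ and $\alpha=\alpha'_Q$. We have

$$\Big\|y-\sum_j g_j\Big\|^2\ge2\Big\langle\alpha,\,y-\sum_j g_j\Big\rangle-\|\alpha\|^2 .$$

In the term for $j\notin Q$, split $\alpha=\lambda A_j\alpha+B_j\alpha$. By (7), $\lambda\|g_j\|^2-2\lambda\langle A_j\alpha,g_j\rangle\ge-\langle\alpha,A_j\alpha\rangle$. Therefore

$$\mathcal J(g)\ge2\langle\alpha,y\rangle-\langle\alpha,M_Q\alpha\rangle-2\sum_j\langle\alpha,B_jg_j\rangle\ge v_\mu(Q)-\delta^2-4\sqrt{\Lambda\Gamma_Q/\lambda},$$

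where $\Gamma_Q=\sum_{w\in\mathcal B}\sum_j\langle w,B_ju_j^Q\rangle^2$ and the last step uses Cauchy–Schwarz. By (7), $\mathbb E_\mu\Gamma_Q\le d/t$. Hence, for every $\mu$,

$$\mathbb E_{Q\sim\mu}\big[v_\mu(Q)-\mathcal J(g^Q)\big]\le\varepsilon/2 .$$

**Step 2: A bound for every request.** Matrix inversion is operator convex, so $v_\mu(Q)$ is a maximum of convex functions of $\mu$. The function $\mathbb E_{Q\sim\mu'}[v_\mu(Q)-\mathcal J(g^Q)]$ is thus continuous on a product of simplices, convex in $\mu$ and linear in $\mu'$.

By the minimax theorem [18], its min–max equals its max–min, which is at most $\varepsilon/2$ by Step 1. So we can fix $\mu$ such that

$$v_\mu(Q)\le\mathcal J(g^Q)+\varepsilon/2\qquad\text{for all }Q. \tag{8}$$

**Step 3: Sampling the pool.** Independently for each $j$, draw $N$ independent copies of $u_j^Q$ with $Q\sim\mu$. Let $\widehat\Sigma_j$ be their empirical second moment. Let $U$ contain all steps of all drawn shapes, so that $\mathbb E|U|\le Nk$.

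The errors $\xi_j(\alpha)=t(\widehat\Sigma_j-\Sigma_j)B_j\alpha$ are independent and centered. By (7), $\mathbb E\|\xi_j(\alpha)\|^2\le(t/N)\langle\alpha,A_j\alpha\rangle$. Sum this over $j$ and over $\alpha\in\mathcal B$, and apply Markov's inequality. For some outcome, $|U|\le4Nk$ and

$$\Big\|\sum_j\xi_j(\alpha)\Big\|^2+\sum_j\|\xi_j(\alpha)\|^2\le\frac{8td}N\|\alpha\|_M^2\qquad\text{for all }\alpha\in W. \tag{9}$$

**Step 4: Answering a request.** The model with shapes $A_j\alpha_Q$ for $j\notin Q$ has residual $\alpha_Q$. By (7), its objective is at most $v_\mu(Q)$.

Define $f_j=t\widehat\Sigma_jB_j\alpha'_Q$ for $j\notin Q$, and $f_j=0$ on $Q$. Then $\operatorname{supp}f\subseteq U$. With $\Delta=\alpha'_Q-\alpha_Q$, we have for $j\notin Q$

$$f_j-A_j\alpha_Q=A_j\Delta+\xi_j(\alpha_Q').$$

From $\|M\Delta\|\le\delta$ we get $\|\sum_{j\notin Q}A_j\Delta\|\le(\Lambda+1)\delta$ and $\lambda\sum_j\|A_j\Delta\|^2\le\delta^2$. Since $\sqrt{\mathcal J}$ is the Euclidean norm of an affine function, the triangle inequality and (9) give

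$$\sqrt{\mathcal J(f)}\le\sqrt{v_\mu(Q)}+(\Lambda+2)\delta+(2+\sqrt q)\sqrt{32td\Lambda/N}.$$

For $N=\lceil Cqtd\Lambda/\varepsilon^2\rceil$, the last two terms total at most $\varepsilon/6$. By (8), $\mathcal J(f)\le\mathcal J(g^Q)+\varepsilon$. The bound $|U|\le4Nk$ has the claimed form. ∎

### A.5 Proof of Theorem 4.1

Write $\phi(t)=\log(1+e^{-t})$. We will choose a small $c_1=c_1(\theta)$, and then take $c$ much smaller.

**Step 1: The dataset.** Let $b=\lfloor c_1/(\varepsilon\lambda)\rfloor$ and $m=q(b-1)$. Let $\mathcal A$ consist of the $b^q$ subsets of $[q]\times[b]$ with one element in each row. Choose positive rationals $a$ and $\pi$ with $1/5\le\lambda ma^2\le1/4$ and $\pi\le\varepsilon\lambda$. Choose an integer

$$K\ge\max\{1+am,\ m,\ 100\,b^q/(\pi\theta)\},$$

and put $t=\lceil K^2/\varepsilon\rceil$ and $k=t+m\le3K^2/\varepsilon$.

Draw independent uniform signs $y$ and $e_j$ for $j\in[q]\times[b]$. Independently, draw a state. With probability $1-\pi$ it is *main*, and otherwise it is a uniform element of $\mathcal A$.

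- In the main state, put $Z_A=1+a\sum_{j\notin A}e_j$ for every $A\in\mathcal A$.
- In state $A'$, put $Z_A=K\,\mathbf 1[A=A']$.

The features are the *base features* $ye_j$ and, for each $A$, a group of $t$ features $y\zeta_{A,l}$. The $\zeta_{A,l}$ are conditionally independent signs with mean $Z_A/K$. All probabilities are rational, so this is the empirical distribution of a finite dataset.

The dataset is invariant under negating all features and the label. By convexity, replacing a GAM by its odd part does not increase $\mathcal J$. It therefore suffices to consider linear models without intercept.

**Step 2: Sparse competitors.** Veto the base features in some $Q\in\mathcal A$. Put $\xi=\sum_{j\in Q}e_j$ and $\xi'=\sum_{j\notin Q}e_j$.

Let $g_{\sigma,u}$ give coefficient $K\sigma/t$ to each feature of group $Q$, and coefficient $-u$ to each remaining base feature. It has at most $k$ steps. If $0\le\sigma\le3$ and $\lambda mu^2\le4$, then

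$$\mathcal J(g_{\sigma,u})\le(1-\pi)\,\mathbb E\phi\big(\sigma+(a\sigma-u)\xi'\big)+\lambda mu^2+C\varepsilon. \tag{10}$$

Indeed, the group's conditional variance and its ridge cost are each at most $K^2\sigma^2/t\le9\varepsilon$. The states other than main add at most $\pi(1+2\lambda^{-1/2})$.

**Step 3: The pool's answer.** Let a pool $U$ contain $t_A$ features of group $A$. Let $f$ be its best model satisfying $Q$. Comparing with $g_{1,a}$ gives $\mathcal J(f)\le\phi(1)+\frac14+C\varepsilon\le0.58$.

Let $-u_j$ be the base coefficients of $f$, and let $Kw_A$ be the sum of its coefficients in group $A$. Let $\bar u$ be the mean of $u_j$ over $j\notin Q$. Put

$$\sigma=\sum_Aw_A,\quad d_A=\frac{|Q\setminus A|}q,\quad T=\sum_Aw_Ad_A,\quad u=\bar u+\frac{aT}{b-1},\quad Y=\sigma+(a\sigma-u)\xi' .$$

In the main state, the mean margin given $e$ is $\sigma+\sum_j(a\sum_{A\not\ni j}w_A-u_j)e_j$. The coefficients of the $e_j$ average to $aT$ on $Q$, and to $a\sigma-u$ off $Q$. Jensen's inequality, permutation symmetry and Cauchy–Schwarz give

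$$\mathcal J(f)\ge(1-\pi)\,\mathbb E\phi(Y+aT\xi)+\lambda m\bar u^2+\frac\pi{b^q}\sum_A\phi(Kw_A)+\lambda K^2\sum_{A:\,t_A>0}\frac{w_A^2}{t_A}. \tag{11}$$

Each term is at most $0.58$. From the third term, the negative parts of the $w_A$ total at most $\theta/100$. Hence $|T|\le\sigma+1$. From the first term and Jensen's inequality, $\sigma\ge1/10$.

Since $\phi(z)\ge\max(-z,0)$ and $\mathbb E|\xi'|\ge\sqrt m/2$, the first term also gives $|a\sigma-u|\sqrt m\le4(\sigma+2)$. Multiply the identity $a\sigma=(a\sigma-u)+\bar u+aT/(b-1)$ by $\sqrt{\lambda m}$ to obtain

$$\frac\sigma{\sqrt5}\le4\sqrt\lambda\,(\sigma+2)+1+\frac{\sigma+1}{2(b-1)} .$$

For small $c$ this forces $\sigma\le3$. Consequently $\mathbb EY^2\le C$ and $\lambda mu^2\le\lambda m\bar u^2+C/b\le4$.

**Step 4: The answer needs groups near $Q$.** For $z$ in a bounded interval, $\phi(z+v)-\phi(z)-\phi'(z)v$ is at least a constant times $\min(v^2,1)$. The variables $Y$ and $\xi$ are independent. Chebyshev's inequality for $Y$ and the Paley–Zygmund inequality for $\xi^2$ therefore give

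$$\mathbb E\phi(Y+aT\xi)-\mathbb E\phi(Y)\ge C^{-1}\min(1,qa^2T^2).$$

Now combine (10), (11) and $\mathcal J(f)\le\mathcal J(g_{\sigma,u})+\varepsilon$. Since $1/b\le\varepsilon$, we get $qa^2T^2\le C\varepsilon$. Also $qa^2\ge\varepsilon/(5c_1)$, so $T^2\le Cc_1$. Choose $c_1$ so that $T\le\theta/100$.

Call $A$ *near* $Q$ if $d_A\le\theta$. The positive weights of the other sets total at most $(T+\theta/100)/\theta\le1/50$. So the weights of the near sets sum to at least $1/20$. The last term of (11) and Cauchy–Schwarz now give

$$\sum_{A\text{ near }Q}t_A\ge\lambda K^2/400 .$$

**Step 5: Counting.** Each $A$ is near at most $2^qb^{\theta q}$ sets $Q$. Summing over $Q\in\mathcal A$ gives

$$|U|\ge\frac{k\,\varepsilon\lambda}{1200}\,2^{-q}\,b^{(1-\theta)q},$$

which proves (a) after decreasing $c$.

For (b), take the dataset built for $2\varepsilon$ and set $\lambda_0=\varepsilon/k$. Only supports of size at most $k/\varepsilon$ can answer a request. In a representative collection, the union of those supports is a $(q,k,2\varepsilon)$-pool. Apply (a), and decrease $c$ once more. ∎

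### A.6 Proof of Theorem 4.2

**Step 1: Networks as datasets.** Take a directed graph with positive integer vertex masses $m_v$ and a root of mass $1$. Some vertices have an *exit*, an outgoing edge with no head. Number the edges by distinct positive integers. Partition them into classes that are matchings, with each exit in a class of its own.

Each class gives $t$ identical features. At vertex $v$, such a feature equals $e$ if $v$ is the tail of an edge $e$ of the class, $-e$ if $v$ is its head, and $0$ otherwise. The label is $Y=(\sum_vm_v)^{1/2}$ at the root and $0$ elsewhere. The dataset contains $m_v$ copies of each such point and $m_v$ copies of its negation. Thus $\|y\|=1$.

As before, taking odd parts does not increase $\mathcal J$ and uses no new features. An odd shape function assigns $\pm Yc_e$ to $\pm e$. We read $c_e$ as a flow on edge $e$. Let $\mathrm{out}(v)$ be the total net outflow at $v$, and let $m(e)$ be the total mass of the endpoints of $e$. Then

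$$\mathcal J=\sum_vm_v\big(\mathbf 1[v=\text{root}]-\mathrm{out}(v)\big)^2+\lambda\sum_{\text{features}}\ \sum_em(e)c_e^2 .$$

Suppose that, for each exit, some $q$ vetoes leave the root in a connected component with three properties:

1. It contains that exit and no other.
2. Its masses satisfy $\sum_v1/m_v\le2$.
3. It carries a unit flow from the root through the exit with energy $\sum_em(e)c_e^2\le\mathcal E$.

Take $t=\lceil5\lambda\mathcal E\rceil$. Splitting the flow equally among the copies gives a model with $\mathcal J\le1/5$. If a model does not use the exit, its residuals on the component sum to $1$, so $\mathcal J\ge1/2$ by Cauchy–Schwarz. Hence, if the flow models have at most $k$ steps, a pool needs a threshold for every exit.

**Step 2: A tree proves (a).** Take a complete binary tree of depth $d$ with an exit at every leaf. Give every non-root vertex mass $d$, and make every edge its own class. The features then take three values.

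To select a leaf, veto the edges that branch off its path. This takes $dt$ vetoes. The flow along the path has energy at most $\mathcal E=2d(d+1)$ and uses $k=2(d+1)t$ steps.

There are $2^d$ exits, so $|U|/k\ge2^d/\mathrm{poly}(d)$. For large $q$, we can take $d$ of order $(q/\lambda)^{1/3}$ with $dt\le q$.

**Step 3: A cube proves (b).** The vertices are the words in $\{*,1,2,3,4\}^d$, and the root is the all-$*$ word. Class $(i,z)$ consists of the edges that replace a $*$ in position $i$ by $z$. It is a matching. Every complete word has an exit.

A word with $h\ge1$ assigned positions has mass $a_h\binom dh$, where

$$a_h=\lceil4\sqrt{d\,\tau_h}\,\rceil,\qquad\tau_h=\min(h,d+1-h).$$

To select a complete word $x$, veto the classes $(i,z)$ with $z\ne x_i$. This takes $3dt$ vetoes. The root's component is then the cube $\prod_i\{*,x_i\}$. Since $\sum_h\tau_h^{-1/2}\le4\sqrt d$, this component has $\sum_v1/m_v=1+\sum_h1/a_h\le2$.

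Spread a unit flow uniformly over the edges between each pair of consecutive levels. Level $h\ge1$ contributes $a_h/h+a_h/\max(d-h,1)$ to the energy. This is at most $3a_h/\tau_h\le15\sqrt{d/\tau_h}$. The root contributes at most $1$, so we may take $\mathcal E=61d$.

Each of the $dt$ non-exit features used is nonzero on $2^d$ values. So $k=t(d\,2^{d+1}+2)$ steps suffice. There are $4^d$ exits, and again $|U|/k\ge2^d/\mathrm{poly}(d)$. For large $q$, we can take $d$ of order $(q/\lambda)^{1/2}$ with $3dt\le q$. ∎

### A.7 Proof of Proposition 4.3

Take centered orthonormal sign vectors $e_1,\dots,e_q$ from a Sylvester–Hadamard matrix of order at most $2q$. Use two copies of each as features, and let $y=q^{-1/2}\sum_ie_i$. Consider the $2^q$ requests that veto one copy from each pair.

The minimum of $\mathcal J(f)+\lambda_0|S|$ separates over the pairs. If $S$ contains exactly the surviving copy, the pair contributes

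$$\frac1q\Big(\frac\lambda{1+\lambda}+\frac12\Big)\le\frac{0.6}q .$$

Otherwise it contributes at least $1/q$. So $S$ answers a request only if it contains exactly the surviving copy in at least $3q/4$ pairs. By Hoeffding's inequality, a fixed $S$ does so for at most an $e^{-q/8}$ fraction of the requests. ∎
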